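# Computing Idempotent Aggregations on Round Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disk of radius $r$ slides over an array, and at each position the covered elements are combined with an associative, commutative, and idempotent operator, such as set union. The best data-independent bound known to us is roughly $r^{2/3}$ operator applications per array cell. We show that $\exp(O(\sqrt{\log r\log\log r}))=r^{o(1)}$ applications per cell give the exact results, provided the array is at least as wide as the disk. The bound holds in every fixed dimension, for all ellipsoids and for the dilates of any fixed convex body with $C^3$ boundary and positive curvature. For balls in dimension at least two, $\Omega(\log r)$ applications per window are necessary. Only operator applications are counted.

*Keywords:* Sliding window, idempotent operator, complexity, range searching, catalytic computation

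## 1. Introduction

*Problem Statement.* Let $\oplus:D\times D\to D$ be associative, commutative, and idempotent. An *array* assigns an element $a_x\in D$ to each cell $x$ of $G=\{1,\dots,n\}^d$. A *window* is a bounded convex set $W\subseteq\mathbb R^d$. For given $W$ and $n$, the task is as follows.

**Input:** An array $(a_x)_{x\in G}$.

**Output:** The value $\bigoplus_{x\in G\cap(y+W)}a_x$ for each $y\in\mathbb Z^d$ with $G\cap(y+W)\neq\emptyset$.

A *scheme* is a fixed list of applications of $\oplus$ to array elements and earlier results that yields the output for every such operator and every array. We want a short scheme.

Basin, Klaedtke, and Zălinescu [1] study this cost measure for $d=1$. By sharing intermediate results between windows, they need only $O(1)$ applications per element. In a fixed dimension, boxes inherit this bound, one coordinate at a time. We ask how much sharing is possible when the window is curved.

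The convex hull of the lattice points in a disk of radius $r$ has $\Theta(r^{2/3})$ vertices [2]. The earlier schemes known to us spend at least a constant amount per vertex and per cell. We show that almost all of this cost can be avoided.

*Result.* Let $\Gamma\ge1$. A $C^2$ function $\varphi:\mathbb R^d\to\mathbb R$ is *$\Gamma$-round* if its minimum is $0$ and its Hessian is $\Gamma$-Lipschitz with eigenvalues in $[1/\Gamma,\Gamma]$. A window is $\Gamma$-round if it is the image of such a set $\{\varphi\le1\}$ under an invertible affine map.

Every ellipsoid is $1$-round. Every convex body with $C^3$ boundary and positive curvature is $\Gamma$-round for some $\Gamma$: take a smoothed maximum of its squared gauge function and a flat paraboloid, and normalize.

Fix $d$ and $\Gamma$. We prove that every $\Gamma$-round window of diameter at most $r$, where $16\le r\le n$, has a scheme of length
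$$n^d\exp\big(O(\sqrt{\log r\log\log r})\big).$$

*Example.* The disk of radius 1 contains five lattice points, which form a cross. The disk of radius 2 contains 13, namely the sums of two points of the cross. Aggregating twice over the cross thus takes 8 applications per cell instead of 12. The offset $(1,1)$ is reached twice, which is harmless by idempotence. The vertex $(2,0)$ is reached only if both rounds take the same step, and rounds that disagree end inside the disk.

We use this effect on a large scale. A long move is cut into many steps, and each step picks a direction anew. Remembering the direction would require a separate intermediate result for each direction. We need not remember it, because curvature keeps the total move inside the window whenever the steps disagree.

*Overview.* Section 2 describes the algorithm that builds our scheme. Section 3 shows that the scheme is correct, and Section 4 bounds its length. Section 5 gives lower bounds. Section 6 covers applications, earlier work, and the sources of the ideas that we use.

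## 2. Algorithm

The algorithm consists of the mutually recursive functions `merge` and `select` and the main function `slide`. We first fix notation and some auxiliary constructions.

*Conventions.* Constants depend only on $d$ and $\Gamma$. Let $\varphi$ be $\Gamma$-round and $K=\{\varphi\le1\}$. Let $R$ be at least a sufficiently large constant. All lattices have full rank, and their nonzero vectors have length at least $1/R$. We put
$$q=\exp\big(\sqrt{\log R\log\log R}\big),\qquad \delta=q^{-5},$$
and write polylog for $(\log R)^{O(1)}$. Each polylog quantity below is less than $q$.

For $p>0$, define
$$C(u,p)=\{a: |a|\le p,\ |\nabla\varphi(u)\cdot a|\le p^2\},$$
$$\mathrm{cap}(u,p)=\{z:|z-u|\le p,\ 1-p^2\le\varphi(z)\le1\}.$$
The set $C(u,p)$ is convex and symmetric. For $\lambda\ge1$, we have
$$\lambda C(u,p)\subseteq C(u,\lambda p)\subseteq\lambda^2C(u,p),\qquad C(u,p)\subseteq(1+\Gamma|u-v|/p)\,C(v,p),\tag{1}$$
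$$|\varphi(u+a)-\varphi(u)-\nabla\varphi(u)\cdot a|\le\Gamma|a|^2/2.\tag{2}$$
If $u\in\mathrm{cap}(u,p)$, then (2) gives
$$\mathrm{cap}(u,p)\subseteq u+O(1)C(u,p),\qquad K\cap(u+2C(u,p))\subseteq\mathrm{cap}(u,O(p)).\tag{3}$$

*Networks.* A *network* on a lattice $\Lambda$ is a directed acyclic graph with a source for each point of $\Lambda$ and a sink for each point of a coset of $\Lambda$. It must be periodic under a sublattice of finite index.

By a *path* we mean a path from a source $x$ to a sink $y$. Its *displacement* is $y-x$. The network *realizes* a set $A$ if it joins $x$ to $x+a$ for all $x\in\Lambda$ and $a\in A$. Its *cost* is the maximum of its depth and its number of edges per source. The *union* of several networks identifies their sources and their sinks.

In a *tagged* network, sources and sinks are pairs of a point and a tag from
$$\mathcal T=\{0,\dots,H-1\}^{d-1}\times\{0,\dots,H^2-1\},$$
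where $H$ is the least power of two with $H\ge(\Gamma+d)q$. Realizing $A$ then means joining $(x,\tau)$ to $(x+a,\tau)$ for all $x$, $a$, and $\tau$.

**Lemma 1.**

(a) *Let an untagged network on $\Lambda$ of cost $c$ realize $A$ and have its displacements in a finite set $B$. For each finite $X\subseteq\Lambda$, there is a finite acyclic graph with sources $X$ that has these two properties, depth at most $c$, and at most $c|X+B|$ edges.*

(b) *Let $V$ be a finite set of lattice vectors, or of $d$-tuples of lattice vectors, all of length $O(1)$. Then $V$ has $O(\log R)$ elements that generate every element of $V$ with coefficients in $\{-1,0,1\}$.*

(c) *For each $k$, there is a layered graph with $k$ inputs, $k$ outputs, and $O(\log 2k)$ layers of $O(k)$ edges each, with the following property. For every list of at most $k$ input-output pairs, some subgraph has one input-output path for each list entry and no others. These paths use distinct edges of the middle layer.*

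*Proof.* (a) Delete all edges that lie on no path. An edge that leads to the sink $y$ is reachable from $X+t$ only if $t\in y-(X+B)$. On average over $t$ in a period, at most $c|X+B|$ edges are therefore reachable from $X+t$. Pick such a $t$ and translate back.

(b) Take a maximal subset with pairwise distinct subset sums. By maximality, it generates $V$ as required. Its size $h$ satisfies $2^h\le(O(hR))^{d^2}$.

(c) Round $k$ up to a power of two. A Beneš network [3] has $O(\log k)$ layers and routes any partial matching along disjoint paths. A first such network sends each used input to the start of a block of consecutive positions, with one position per list entry of that input. Layers with the edges $i\to i$ and $i\to i+2^j$ spread the input over its block. A second Beneš network, which contains the middle layer, regroups the entries by output. A mirror image of the first two stages collects them. ∎

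**Lemma 2.** *Let $p=O(1)$, and let $U$ be a set of $R^{O(1)}$ points with $\Lambda+C(u,p)=\mathbb R^d$ for all $u\in U$. Then $U$ splits into polylog classes, each with a sublattice $\Lambda'\subseteq\Lambda$ of index $R^{O(1)}$ such that every $u$ in the class satisfies*
$$\Lambda'\cap C(u,p)=\{0\}\quad\text{and}\quad\Lambda'+O(1)C(u,p)=\mathbb R^d.$$

*Proof.* Write $C=C(u,p)$ and $k_u=|\Lambda\cap C|$. After splitting $U$ into $O(\log R)$ sets, there is a single prime $\pi$ with $2k_u<\pi\le8k_u$ for all $u$. No nonzero vector of $C$ lies in $\pi\Lambda$, since otherwise $k_u>\pi$.

The kernel $\Lambda'$ of a random homomorphism $\Lambda\to\mathbb Z/\pi\mathbb Z$ thus avoids $C\setminus\{0\}$ with probability at least $1/2$. Some kernel does so for half of the points $u$, and we repeat with the others.

Since $C$ contains a fundamental domain of $\Lambda$, we have $k_u\det\Lambda\le\mathrm{vol}(2C)$, and so $\det\Lambda'=O(\mathrm{vol}\,C)$. By Minkowski's second theorem [4], the product of the successive minima of $\Lambda'$ with respect to $C$ is at most $2^d\det\Lambda'/\mathrm{vol}\,C=O(1)$. Each minimum is at least 1, so each is $O(1)$. This gives the covering property. ∎

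*Selectors.* A finite set $S$ within one coset of $\Lambda$ is a *$p$-system* for $\Lambda$ if the following hold.

- (S1) Distinct points of $S$ have distance at least $p$.
- (S2) $|\varphi(s)-1|\le p^2$ for all $s\in S$.
- (S3) $\Lambda+\delta C(s,p)=\mathbb R^d$ for all $s\in S$.

A *selector* for $S$ is a tagged network on $\Lambda$ that realizes $S$ and in which each path is exact or deep. A path is *exact* if its displacement lies in $S$ and it ends with its initial tag. It is *deep* if its displacement $z$ satisfies $\varphi(z)\le1-p^2$. The function `select` builds selectors.

### The function `merge`

This function lays many local computations over the same nodes. Its arguments are a scale $p$, lattices $\Lambda'\subseteq\Lambda$ of index $I$, a finite set $U$ of *anchors* within one coset of $\Lambda$, and a program. Each anchor $u$ must satisfy
$$|\varphi(u)-1|\le p^2\quad\text{and}\quad\Lambda'+\delta C(u,p)=\mathbb R^d.\tag{4}$$
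It comes with a *tile* $X_u\subseteq\Lambda\cap C(u,p)$ that contains exactly one point of each *residue* in $\Lambda/\Lambda'$.

A *state* $(z,c,\tau)$ consists of a position $z\in\Lambda$, a control value $c\in\{1,\dots,w\}$, and a tag $\tau$. Given $u$, we write $z=Z+x$ with $Z\in\Lambda'$ and $x\in X_u$. A *program* is a sequence of $\ell$ nondeterministic steps of two kinds.

- A *private* step may depend on $u$. It is a $\Lambda'$-periodic relation on the pairs $(z,c)$, with at most $wI$ transitions per period. Each transition moves $z$ by a vector in $C(u,p)$. The step neither reads nor changes the tag.
- A *shared* step keeps $Z$ fixed. It updates the residue, the control value, and the tag according to an arbitrary relation that does not depend on $u$.

A *$u$-run* executes the program from a state $(z,1,\tau)$ to a state $(z',1,\tau')$. Its displacement is defined as $u+z'-z$.

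We first append one private step. It adds $u-\tilde u\in\Lambda\cap C(u,p)$ to the position, where the points $\tilde u$ are chosen in a common coset of $\Lambda'$.

Call a pair of a residue and a control value an *index*. Each private step is a list of at most $wI$ triples $(i,j,v)$. Such a triple changes the index from $i$ to $j$ and adds $v\in\Lambda'\cap3C(u,p)$ to $Z$.

Replace each private step by the graph of Lemma 1(c). Add an entry layer and an exit layer, each with one edge per residue, attached to the index with that residue and control value 1. Let $T=O(\ell\log(2wI))$ be the number of all these layers, not counting the shared steps. Put
$$\hat p=4T^2p,\qquad P=8\Gamma T\hat p.$$
Split $U$ greedily into *groups* in which anchors have distance at least $2P$. We describe the network for one group. The function returns the union over all groups.

Choose $t_u\in\Lambda'$ with $t_u-u/T\in C(u,p)$. For an edge $e$, let $U_e$ be the set of anchors whose subgraph contains $e$. Entry and exit edges belong to all anchors. For $u\in U_e$, define
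$$v_e(u)=\begin{cases}t_u-x&\text{on the entry edge for the residue of }x\in X_u,\\ \tilde u-(T-1)t_u+x&\text{on the exit edge for the residue of }x\in X_u,\\ t_u+v&\text{on the middle edge that carries }(i,j,v),\\ t_u&\text{otherwise.}\end{cases}$$
Lemma 3 shows that $S_e=\{Tv_e(u):u\in U_e\}$ is a $P$-system for $T\Lambda'$.

Expand each inner node of the layered graph into a copy of $\Lambda'\times\mathcal T$. Replace each edge $e$ by `select`$(S_e)$, scaled by $1/T$. An entry edge starts at the sources of its residue, and an exit edge ends at the corresponding sinks. Each transition of a shared step becomes a single edge.

### The function `select`

Let $d\ge2$, and let $S$ be a $p$-system for $\Lambda$. If $\operatorname{diam}S\le q^5p$, we return the edges $(x,\tau)\to(x+s,\tau)$ for $s\in S$.

Otherwise $p\le q^{-4}$, because (S2) implies $\operatorname{diam}S=O(1+p)$. Take a maximal $qp$-separated subset of $S$ as anchors, and assign each $s\in S$ to an anchor within distance $qp$. We write a program that moves from an anchor to the points assigned to it.

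*Local coordinates.* Fix an anchor $u$, and note that $|\nabla\varphi(u)|=\Theta(1)$. Let $a_0$ denote the orthogonal projection of $a$ onto $\nabla\varphi(u)^\perp$. Choose a linear map $E$ from this hyperplane to $\mathbb R^{d-1}$ with $|Ea_0|^2=\frac12a_0^{\top}\nabla^2\varphi(u)a_0$. Put
$$Ja=\big(Ea_0/p,\ -\nabla\varphi(u)\cdot a/p^2\big),\qquad\psi(b',b'')=b''-|b'|^2 .$$
The map $J$ sends $C(u,p)$ to vectors of length $O(1)$. Call $a$ *moderate* if $Ja=(O(q),O(q^2))$, which is equivalent to $a\in O(1)C(u,qp)$. For moderate $a$, Taylor's formula gives
$$\varphi(u+a)=1-p^2\psi(Ja)+O(p^2),\tag{5}$$
since the neglected terms are $O(q^3p^3)$.

If $s$ is assigned to $u$, then $s-u$ is moderate by (2) and (S2). Hence $\psi(J(s-u))=O(1)$, and we can write
$$J(s-u)=(g+\gamma,\ |g|^2+2\gamma\cdot g+\gamma_0).$$
Here $g=g(s)\in\mathbb Z^{d-1}$, $|g|\le H$, $\gamma\in[0,1)^{d-1}$, and $\gamma_0=O(1)$. By (S1), only $O(1)$ points have the same anchor and the same $g(s)$. We abbreviate $\hat g=(g,|g|^2)$.

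*Parameters.* Let $Q$ be a prime between $(\log R)^{2d}$ and twice this value. Let $m$ be the largest power of $Q$ with $m\le q$, and put $\Lambda'=m\Lambda$. Let $h=\Theta(\log R)$ be the bound from Lemma 1(b), and put $N=h(Q+1)$.

Split $S$ into polylog *parts* such that, within a part, $g(s)\bmod N^2$ is constant and $s$ is determined by its anchor and $g(s)$. We treat one part and return the union over all parts. A *guess* is a vector $g\in\mathbb Z^{d-1}$ with $|g|\le H$ in the part's congruence class.

*Affine maps.* By (S3), $\Lambda'+q^{-4}C(u,p)=\mathbb R^d$. We can thus choose the tile $X_u$ inside $q^{-4}C(u,p)$. We can also choose a linear map $L_u:\mathbb Z^d\to\Lambda'$ with $JL_u(e_i)=e_i/N+O(q^{-4})$ for the unit vectors $e_i$.

For each $s$ in the part that is assigned to $u$, choose $v_i\in\Lambda'$ with $Jv_i=(0,2\gamma_i)+O(q^{-4})$ for $1\le i<d$. Define $L_s:\mathbb Z^d\to\Lambda$ by
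$$L_s(b)=s-u-NL_u(\hat g(s))+\sum_{i=1}^{d-1}(b_i-g(s)_i)\,v_i .$$
Every guess $g$ then satisfies
$$N\,JL_u(\hat g)=\hat g+O(1/q),\qquad JL_s(\hat g)=(\gamma,\ 2\gamma\cdot g+\gamma_0)+O(1/q).\tag{6}$$
The map $L_s$ is given by the $d$ short lattice vectors $L_s(0),v_1,\dots,v_{d-1}$. By Lemma 1(b), there are maps $M_1,\dots,M_h$, each zero or one of the $L_s$, such that
$$L_s=\sum_{j=1}^h\varepsilon_j(s)M_j\quad\text{with }\varepsilon_j(s)\in\{-1,0,1\}.$$
Define $f_j(g)=\varepsilon_j(s)$ if $g=g(s)$ for one of these points $s$, and $f_j(g)=2$ otherwise.

*Polynomials.* Fix any bijection between $\Lambda/\Lambda'$ and $\mathbb F_Q^\nu$, where $Q^\nu=m^d$. Let $t=\lfloor(Q-1)/\nu\rfloor$. Since $\nu\le\log R\le Q^{1/(2d)}$, the set $\{1\}\times\{0,\dots,t\}^{\nu-1}$ has at least
$$(Q/\nu)^{\nu-1}\ge q^{d-1/2}/Q^{d+1}$$
elements. There are only $O(q^{d-1})$ guesses, so we can fix an injection $\mathrm{enc}$ from the guesses into this set. The bijection and the injection do not depend on $u$.

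Interpolate $f_j$ with degree at most $t$ in each of the last $\nu-1$ variables, and homogenize with the first variable. This gives a homogeneous polynomial $F_j$ of degree $Q-1$ over $\mathbb F_Q$ with $F_j(\mathrm{enc}(g))=f_j(g)$.

*The program.* The program performs $N$ *passes*, whose signs $\eta=\pm1$ alternate. A pass with an affine map $L$, whose linear part is $L^\circ$, is:

1. Move the position by $-\eta L^\circ(\tau)$.
2. Choose a guess $g$ and add $\eta\hat g$ to the tag $\tau$.
3. Move the position by $\eta L^\circ(\tau)+L(0)$.

The net move is $L(\hat g)$, whatever the tag was.

Step 2 is shared, and $g$ is not stored. The control value records an overflow of $-1$, $0$, or $1$ for each coordinate of the tag, and a larger overflow aborts the run. Steps 1 and 3 treat the tag one bit at a time. A shared step copies the bit to the control value, and a private step makes the corresponding move. One more private step handles the overflow and the constant term.

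The control value also contains an accumulator in $\mathbb F_Q$. The control value 1 means that the bit, the overflows, and the accumulator are zero. The program is:

```
for j = 1, ..., h do
  repeat Q times
    acc := acc - F_j(residue)
    pass with L_u, whose step 2 also adds enc(g) to the residue
  abort unless acc is some ε in {-1, 0, 1}
  pass with L_u + ε M_j
  acc := 0; clear the copied bit
```

The residue is updated in $\mathbb F_Q^\nu$, and the evaluation of $F_j$ is a private step. All private steps are deterministic, and all moves are moderate. We have $w=O(Q)$ and $\ell=O(N\log q)$.

We apply `merge` at the scale $\tilde p=\kappa qp$, where $\kappa$ is a sufficiently large constant. Condition (4) follows from (S2), (S3), and $m\le q$.

### The function `slide`

The arguments are $\varphi$, $\Lambda$, a radius $\rho$, and a point $u_0\in\Lambda\cap\mathrm{cap}(u_0,\rho)$. The result is an untagged network for $A=\Lambda\cap\mathrm{cap}(u_0,\rho)$. We may assume $\rho=O(1)$, since the cap equals $K$ once $\rho$ exceeds a constant.

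If $d=1$, then $A$ consists of at most two runs of $O(R)$ consecutive lattice points. The identity $\{0,\dots,k\}=\{0,\dots,\lfloor k/2\rfloor\}+\{0,\lceil k/2\rceil\}$ gives a network of cost $O(\log R)$ whose displacements are exactly $A$. Now let $d\ge2$.

*Flat caps.* Let $u\in\mathrm{cap}(u,p)$. Call this cap *flat* if $\Lambda+C(z,p/2)\ne\mathbb R^d$ for one of its points $z$. In this case a translate of $C(z,p/2)$ contains no lattice point. The flatness theorem [5] states that a convex body without lattice points has width $O(1)$ along some nonzero vector of the dual lattice. By (1) and (3), the lattice points of a flat cap thus lie on $O(1)$ parallel lattice hyperplanes.

On each of these hyperplanes, pick a lattice point $u'$ of the cap, and let $\mu$ be the minimum of $\varphi$ on the hyperplane. If $\mu=1$, a shift by $u'$ suffices. Otherwise put $\theta=\sqrt{1-\mu}\le1$. The function
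$$y\mapsto(\varphi(u'+\theta y)-\mu)/\theta^2$$
is $\Gamma$-round in dimension $d-1$, and the rescaling shortens no lattice vector. Apply `slide` to it at the origin with radius $2p/\theta$. Undo the rescaling and the translation, and copy the result to all parallel lattice hyperplanes. The union of these networks handles the flat cap.

*Scales.* If $\mathrm{cap}(u_0,\rho)$ is flat, we are done. Otherwise give each $z\in A$ the least scale $p=2^{-j}\rho$, with $j\ge0$, for which
$$\varphi(z)\ge1-p^2\quad\text{and}\quad\Lambda+C(z,p)=\mathbb R^d .$$
The second condition forces $p\ge1/(2R)$, so there are $O(\log R)$ scales. Among the points of scale $p$, choose a maximal $p$-separated set of anchors. Let $A_u$ be the set of points of scale $p$ within distance $p$ of the anchor $u$.

We build a network $\mathcal N_u$ for $A_u$. If $\mathrm{cap}(u,p)$ is flat, we use the construction above. Otherwise, minimality of the scale gives $\varphi(z)<1-p^2/4$ for all $z\in A_u$. Let $V=\Lambda\cap(\log R)^{-2}C(u,p)$. By (3) and a packing argument, polylog sets $z+V$ with $z\in A_u$ cover $A_u$. The network $\mathcal N_u$ shifts by one of these points $z$. It then adds, subtracts, or skips each generator of $V$ from Lemma 1(b).

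*Merging.* Split the anchors as in Lemma 2, and choose tiles $X_u\subseteq O(1)C(u,p)$. Apply Lemma 1(a) to $\mathcal N_u$ and $X_u$. Subdivide edges so that all the resulting graphs are layered and have the same depth $\ell$. Let $w$ be minimal such that every layer has at most $wI$ edges.

Identify a source $x$ with $(x,1)$ and a sink $y$ with $(y-u,1)$. Identify the nodes of each inner layer with distinct elements of $X_u\times\{1,\dots,w\}$. Extending $\Lambda'$-periodically gives a program with private steps only.

Apply `merge` at the least scale $\tilde p\ge q^6p$ for which all moves lie in $C(u,\tilde p)$. Condition (4) holds because $\delta C(u,\tilde p)\supseteq qC(u,p)$. Keep only the sources and sinks with tag $0$, and return the union over all classes and scales.

## 3. Correctness

The algorithm terminates. Each recursive call of `slide` lowers the dimension. Each recursive call of `select` multiplies the scale by at least $q$. A nonempty $p$-system has $p\ge1/(2R)$ by (S3), and `select` recurses only if $p\le q^{-4}$. Its recursion depth is therefore $O(\log R/\log q)$.

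**Lemma 3.** *In* `merge`*, each $S_e$ is a $P$-system for $T\Lambda'$. If the calls of* `select` *return selectors, then:*

(a) *Each $u$-run from $(z,1,\tau)$ to $(z',1,\tau')$ yields a path from $(z,\tau)$ to $(z'+u,\tau')$.*

(b) *Each path either has the endpoints of a run as in (a), or has a displacement $\bar z$ with $\varphi(\bar z)\le1-p^2$.*

(c) *Each displacement is an average of displacements of the unscaled selectors.*

*Proof.* For fixed $e$, the vectors $v_e(u)$ lie in one coset of $\Lambda'$. In each of the four cases, $v_e(u)-u/T\in4T\,C(u,p)$. The point $s=Tv_e(u)$ hence satisfies
$$s\in u+C(u,\hat p)\quad\text{and}\quad|\varphi(s)-1|\le3\Gamma\hat p^2.\tag{7}$$
This gives (S2). It also gives (S1), since the anchors of a group are $2P$ apart. By (1),
$$T\,C(u,p)\subseteq2\Gamma T\,C(s,\hat p)\subseteq C(s,P),$$
so (S3) follows from (4).

A path crosses exactly $T$ selectors. Let $z_1,\dots,z_T$ be its displacements in them before scaling. Its total displacement is their average $\bar z$, which proves (c).

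Suppose that all crossings are exact and belong to the same anchor $u$. They preserve the tag and follow the subgraphs of $u$, so the path executes the program for $u$. The first $T-1$ crossings each add an extra $t_u$, which the exit edge removes. The exit edge also adds $\tilde u$, which together with the appended step gives $u$. The path thus has the endpoints stated in (a). Conversely, every run can be followed in this way, because each selector realizes its set. This proves (a).

For (b), consider any other path. Strong convexity gives, for all $i$ and $j$,
$$\varphi(\bar z)\le\frac1T\sum_{k=1}^T\varphi(z_k)-\frac{|z_i-z_j|^2}{4\Gamma T}.$$
By (7), each $\varphi(z_k)$ is at most $1+3\Gamma\hat p^2$. Either some crossing is deep, so that $\varphi(z_k)\le1-P^2$, or two exact crossings belong to different anchors, so that $|z_i-z_j|\ge P$. In both cases,
$$\varphi(\bar z)\le1+3\Gamma\hat p^2-\frac{P^2}{4\Gamma T}\le1-p^2.\qquad∎$$

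**Lemma 4.** *The function* `select` *returns a selector for every $p$-system.*

*Proof.* We use induction over the recursion. The base case has only exact paths. In the step case, Lemma 3 and $\tilde p\ge p$ reduce the claim to the runs of the program. Fix an anchor $u$ and a run with guesses $g_1,\dots,g_N$.

Suppose first that all guesses equal $g$. The moves given by $L_u$ lie in $\Lambda'$ and do not affect the residue. The inner loop therefore visits the residues $\xi+k\,\mathrm{enc}(g)$ for $k\in\mathbb F_Q$, and returns to its initial residue $\xi$. In particular, the moves caused by these changes of residue cancel.

As a polynomial in $k$, the expression $F_j(\xi+k\,\mathrm{enc}(g))$ has degree at most $Q-1$. Its coefficient of $k^{Q-1}$ is $F_j(\mathrm{enc}(g))$. The sum $\sum_{k\in\mathbb F_Q}k^i$ is $0$ for $0\le i<Q-1$ and $-1$ for $i=Q-1$. So the inner loop leaves $f_j(g)$ in the accumulator, whatever $\xi$ is.

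The run thus survives exactly if $g=g(s)$ for a point $s$ of the part that is assigned to $u$. Its displacement is then
$$u+NL_u(\hat g)+\sum_j\varepsilon_j(s)M_j(\hat g)=u+NL_u(\hat g)+L_s(\hat g)=s.$$
Since the signs alternate and $N$ is even, the overflow stays in range and the tag is restored. Such runs are therefore exact, and they realize $S$.

Now suppose that two guesses differ. Let $a_i$ be the net move in pass $i$, and put $b_i=N\,Ja_i$. Then $a_i=(L_u+\varepsilon M_j)(\hat g_i)$ for some $j$ and some $\varepsilon\in\{-1,0,1\}$, up to a difference of two points of $X_u$. By (6),
$$b_i=\big(g_i+N\varepsilon\gamma,\ \ |g_i|^2+2N\varepsilon\gamma\cdot g_i+N\varepsilon\gamma_0\big)+O(N/q),$$
where $\gamma$ and $\gamma_0$ are $O(1)$ and may depend on $i$. It follows that $b_i'=g_i+O(N)$ and $\psi(b_i)=O(N^2)$.

The run has displacement $u+a$, where $Ja=\bar b$ is the average of the $b_i$. In particular, $a$ is moderate. Distinct guesses are at least $N^2$ apart, so
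$$\psi(\bar b)=\frac1N\sum_i\psi(b_i)+\frac1N\sum_i|b_i'-\bar b'|^2\ \ge\ \frac{(N^2-O(N))^2}{2N}-O(N^2)\ \ge\ \frac{N^3}4.$$
By (5), $\varphi(u+a)\le1-p^2$. The corresponding paths are deep. ∎

**Theorem 5.** *The network returned by* `slide` *realizes $\Lambda\cap\mathrm{cap}(u_0,\rho)$, and all its displacements lie in $K$.*

*Proof.* We use induction over $d$. The case $d=1$ holds by construction. Flat caps are covered by the induction hypothesis, since the rescaling maps sections of caps to caps.

If $\mathrm{cap}(u,p)$ is not flat, then $\mathcal N_u$ realizes $A_u$ by Lemma 1(b). Each of its displacements has the form $z+a$ with $z\in A_u$ and $a\in O(1/\log R)\,C(z,p)$. By (2),
$$\varphi(z+a)\le1-p^2/4+O(p^2/\log R)\le1.$$
So every $\mathcal N_u$ realizes $A_u$ and has its displacements in $K$. The same holds for the runs of the program derived from it. By Lemmas 3 and 4, merging preserves these runs and adds only displacements in $K$. The sets $A_u$ cover $A$. ∎

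## 4. Complexity

We first count the edges that `merge` creates for one group. Suppose that its selectors have cost at most $c\ge1$. Per point of $\Lambda'$, there are $I|\mathcal T|$ sources and $O(TwI\cdot c|\mathcal T|)$ selector edges. The shared steps contribute at most $\ell(wI|\mathcal T|)^2$ edges. The depth is at most $Tc+\ell$. The cost for one group is thus
$$O\big(Twc+\ell w^2I|\mathcal T|\big),\tag{8}$$
where the second term is absent if there are no shared steps.

**Lemma 6.** *The network returned by* `select` *has cost $q^{O(1)}$.*

*Proof.* In the base case, $|S|=O(q^{5d})$ by (S1).

Otherwise $w$, $\ell$, and $T$ are polylog, and $I|\mathcal T|=q^{O(1)}$. The recursive calls have scale $P=qp\cdot\text{polylog}$. As the anchors are $qp$-separated, there are polylog groups in each of the polylog parts. By (8), the cost is at most $\text{polylog}\cdot(c+q^{O(1)})$, where $c$ bounds the cost of the recursive calls.

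None of these exponents depends on the recursion level. The total cost is therefore
$$(\log R)^{O(\log R/\log q)}\,q^{O(1)}=q^{O(1)}.\qquad∎$$

The induction over the dimension also needs that a selector for a small set has its displacements near that set.

**Lemma 7.** *Let $p\le\sigma$, and let $S\subseteq u_0+(1+p/\sigma)C(u_0,\sigma)$ be a $p$-system. Then all displacements of* `select`$(S)$ *lie in $u_0+2C(u_0,\sigma)$.*

*Proof.* The base case is immediate. Otherwise $q^5p<\operatorname{diam}S\le4\sigma$, so $P\le q^2p\le\sigma$. For each anchor $u$, (1) gives
$$C(u,\hat p)\subseteq(\hat p/\sigma)\,C(u,\sigma)\subseteq(3\Gamma\hat p/\sigma)\,C(u_0,\sigma).$$
Since $p+3\Gamma\hat p\le P$, it follows from (7) that $S_e\subseteq u_0+(1+P/\sigma)C(u_0,\sigma)$. Now apply the induction hypothesis, Lemma 3(c), and convexity. ∎

**Lemma 8.** *The network returned by* `slide` *has cost $q^{O(1)}$, and its displacements lie in $\mathrm{cap}(u_0,q^{O(1)}\rho)$.*

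*Proof.* We use induction over $d$. The case $d=1$ holds by construction, and flat caps follow from the induction hypothesis.

In the remaining case, each $\mathcal N_u$ has cost $q^{O(1)}$, and its set $B$ of displacements lies in $u+q^{O(1)}C(u,p)$. For flat caps this follows from the induction hypothesis, (1), and (3). For the other caps it holds by construction.

Since $\Lambda'\cap C(u,p)=\{0\}$, each residue has $O(\lambda^d)$ points in a translate of $\lambda C(u,p)$, for $\lambda\ge1$. Hence $|X_u+B|\le q^{O(1)}I$. By Lemma 1(a), $w$ and $\ell$ are $q^{O(1)}$. So are $\tilde p/p$, $T$, $P/p$, and the number of groups.

There are no shared steps, so (8) and Lemma 6 bound the cost of `merge` by $q^{O(1)}$. Dropping the tags multiplies the cost by at most $|\mathcal T|$, and there are polylog classes and scales.

Finally, by (1), (3), and (7), there is $\sigma=q^{O(1)}\rho$ with $\sigma\ge\max(P,\rho)$ and $S_e\subseteq u_0+C(u_0,\sigma)$ for all $e$. By Lemmas 7 and 3(c), all displacements lie in $u_0+2C(u_0,\sigma)$. They lie in $K$ by Theorem 5, and hence in $\mathrm{cap}(u_0,O(\sigma))$ by (3). ∎

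Our main result follows.

**Theorem 9.** *Fix $d$ and $\Gamma$. Let $W\subseteq\mathbb R^d$ be a $\Gamma$-round window of diameter at most $r$, where $16\le r\le n$. There is a scheme for $W$ and $n$, correct for every associative, commutative, and idempotent operator, that applies the operator at most*
$$n^d\exp\big(O(\sqrt{\log r\log\log r})\big)$$
*times.*

*Proof.* We may assume that $W$ contains a lattice point. After translating $\varphi$, we have $-W=MK$ for an invertible linear map $M$. Since $K$ contains a ball of radius $\sqrt{2/\Gamma}$, we have $\|M\|=O(r)$. We can therefore take $\Lambda=M^{-1}\mathbb Z^d$ and $R=O(r)$.

Apply `slide` with a constant $\rho$ for which the cap is all of $K$, and map the result back by $M$. By Theorem 5, the network joins $x$ to $y$ if and only if $x\in y+W$. Lemmas 8 and 1(a) give a finite graph with this property, with sources $G$ and at most $q^{O(1)}(n+r)^d$ edges.

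Place $a_x$ at the source $x$, and let every other node that is reachable from a source combine the values of its predecessors. This takes at most one application per edge. By the three laws for $\oplus$, each node holds the aggregate of the sources that reach it. ∎

## 5. Lower Bounds

Theorem 9 cannot be improved to a constant cost per cell. Its many levels of sharing also cannot be reduced to two. We call a scheme *two-level* if it first aggregates some sets of array elements, each separately, and then combines each output separately from these aggregates.

**Theorem 10.** *Let the convex hull of $W\cap\mathbb Z^d$ have $v\ge1$ vertices, and let $k$ be the number of positions $y$ with $(y+W)\cap\mathbb Z^d\subseteq G$.*

(a) *Every scheme applies $\oplus$ at least $k\log_2v$ times.*

(b) *For $d=2$, every two-level scheme applies $\oplus$ at least $k(v/2-1)$ times.*

*Proof.* Take set union with $a_x=\{x\}$, and consider only these $k$ outputs.

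(a) View the scheme as a circuit. For each vertex $s$ and output $y$, fix a path from the input $y+s$ to the output $y$. Suppose that the paths for $(s,y)$ and $(s,y')$ share a gate. Then both $s+(y-y')$ and $s-(y-y')$ lie in $W\cap\mathbb Z^d$, so $y=y'$. For each $s$, the total length of its $k$ paths is thus at most the number of gates.

Read backwards, the $v$ paths into one output form a binary prefix code. Their total length is at least $v\log_2v$. Summing over the outputs and dividing by $v$ gives the claim.

(b) Let the aggregate of a set $X$ be used by a nonempty set $Y$ of outputs. Then $X-Y\subseteq W\cap\mathbb Z^2$. If $x-y$ is one of the $v$ vertices, it is a vertex of the convex hull of $X-Y$, and it determines $x$ and $y$. This hull has at most $|X|+|Y|$ vertices. Summing over all aggregates gives
$$kv\le\sum(|X|-1)+2\sum|Y|.$$
The scheme uses at least $\sum(|X|-1)+\sum|Y|-k$ applications, which is at least $kv/2-k$. ∎

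For the ball of radius $r$ around the origin and fixed $d\ge2$, Bárány and Larman [2] show that $v=\Theta(r^{d(d-1)/(d+1)})$. Every scheme thus needs $\Omega(\log r)$ applications per window inside the array. Two-level schemes for the disk need $\Omega(r^{2/3})$.

## 6. Applications and Related Work

With a join or a meet as the operator, our problem is dilation or erosion in mathematical morphology. Other instances include set-valued verdicts of spatial monitors ("somewhere within distance $r$") and the merging of Bloom filters or distinct-count sketches over all neighborhoods of a grid.

Our result is asymptotic. Its constants are large, and we do not bound the time needed to construct the scheme. It does not cover operators without idempotence or arbitrary convex windows. The gap between Theorems 9 and 10(a) also remains open.

In one dimension, Basin, Klaedtke, and Zălinescu [1] need only associativity and allow the window size to vary. Chazelle and Rosenberg [6] show that arbitrary families of intervals can require an inverse-Ackermann overhead. Kulikov et al. [7] study the same circuit model for more general set systems.

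Van Herk [8] and Gil and Werman [9] obtain a constant cost per cell for rectangular windows. Adams [10] approximates disks by sums of line segments. Urbach and Wilkinson [11] treat windows exactly by cutting them into chords, which costs $O(r)$ per cell for a disk.

The best earlier bounds known to us come from range searching. Applied to blocks of side $r$, the biclique partitions of Katz and Sharir [12] give $r^{2/3}(\log r)^{O(1)}$ applications per cell for disks. Those of Do [13] give $O(r^{d(d-1)/(d+1)+\epsilon})$ for balls. These are two-level schemes, and Theorem 9 lowers their exponents to $o(1)$. Methods that inspect the data, such as distance transforms of binary images, lie outside our model.

Several of our ideas have earlier sources.

- Placing copies of a coarser network in series, so that convexity makes their choices agree, resembles constructions for parametric shortest paths. These are due to Carstensen and to Mulmuley and Shah [14], and are presented in detail by Gajjar and Radhakrishnan [15].
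- Subtracting a register's contribution before an update and adding it back afterwards goes back to Ben-Or and Cleve [16] and is basic to catalytic computation [17]. Potechin [18] shares the nodes of a branching program among many copies of a computation, as we do with tags.
- Recovering a polynomial's value from a sum along a line with an unknown base point comes from Reed–Muller decoding. Cook and Mertz [19] use such sums catalytically.
- Lemma 1(c) is a generalized connector in the sense of Thompson [20], and Lemma 1(b) is the usual argument with dissociated sets. The proof of Theorem 10(a) follows Pippenger and Valiant's argument for shifting graphs [21].
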